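\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Qcal}{\mathcal{Q}}
\allowdisplaybreaks

\title{Unbiased gradient estimators for conditional stochastic optimization without conditional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased multilevel Monte Carlo gradient estimators for conditional stochastic optimization draw an unbounded number of inner samples for one value of the outer variable. We show when this requirement can be removed. Suppose that $m$ coordinates of the outer variable cannot be held fixed, that each outer sample comes with only $K\geq1$ inner samples, that the inner conditional means have smoothness $s$ in those coordinates, and that the gradient of the outer function has H\"older order $1+\rho$. If $m<2s\min(\rho,K+1)$, we construct an exactly unbiased gradient estimator with finite variance and finite expected cost, with no density assumption on the outer variable. The case $m=0$ recovers the variance decay rate of Goda and Kitade, and the case $K=1$ covers ordinary joint samples. For $\rho>1/2$ we also settle the boundary cases and the converse: such an estimator exists for the whole problem class if and only if $m\leq2\rho s$ and $m<2(K+1)s$.
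\end{abstract}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 62L12, 90C15}

\section{Introduction}
Conditional stochastic optimization (CSO) \cite{HZCH20} is the problem
\begin{align}\label{eq:CSO}
\min_{x\in\mathcal X}F(x),\qquad F(x)=\EE_\xi\left[f_\xi\left(\EE_{\eta\mid\xi}[g_\eta(x,\xi)]\right)\right].
\end{align}
Here $\mathcal X\subseteq\RR^d$, the random variables $\xi$ and $\eta$ may be dependent, and the maps $g_\eta(\cdot,\xi):\RR^d\to\RR^k$ and $f_\xi:\RR^k\to\RR$ are differentiable. We fix $x$ and write $\mu(\xi)=\EE_{\eta\mid\xi}[g_\eta(x,\xi)]$, $J(\xi)=\EE_{\eta\mid\xi}[\nabla g_\eta(x,\xi)]$ and $h_\xi=\nabla f_\xi$. As usual, we take for granted the chain rule
\begin{align}\label{eq:grad}
\nabla F(x)=\EE_\xi\left[J(\xi)^\top h_\xi(\mu(\xi))\right].
\end{align}
The following example shows the kind of data we have in mind.

\begin{example}\label{exm:iv}
In instrumental variable (IV) regression one fits a model $r_x$ by minimizing $\EE[(Y-\EE[r_x(X)\mid Z])^2]$. Up to an additive constant this equals $\EE[(\EE[r_x(X)-Y\mid Z])^2]$, which is \eqref{eq:CSO} with $\xi=Z$ and $\eta=(X,Y)$. An observational study supplies independent triples $(X,Y,Z)$. If $Z$ is continuous, no value of $\xi$ is ever seen twice.
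\end{example}

Replacing $\mu$ and $J$ in \eqref{eq:grad} by sample averages introduces a bias. Goda and Kitade \cite{GK23} removed it by multilevel Monte Carlo (MLMC), using the antithetic coupling of \cite{GS14,BHR15} and the randomization of \cite{M11,RG15}. They proved that, if the Hessian of $f_\xi$ is bounded and $\rho$-H\"older continuous and certain moments are finite, then the level-$\ell$ difference has second moment $O(2^{-(1+\rho)\ell})$. This yields an unbiased gradient estimator with finite variance and finite expected cost \cite[Theorem~2 and Corollary~1]{GK23}. Level $\ell$, however, takes $2^\ell$ independent draws of $\eta$ for the same $\xi$, which is impossible in Example~\ref{exm:iv}. The reliance on such draws is one of the two open problems raised in \cite{GK23}.

Related MLMC gradient estimators \cite{BGILZ17,HCH21} and the recent multistage extension of \c{S}en, Hu and Kuhn \cite{SHK26} also sample the inner variable repeatedly. Wang and Wang \cite{WW22} allow these samples to come from Markov chains, which must still target the conditional law. Methods that use joint samples alone rely on a saddle point reformulation \cite{DHPBS17}, on a correctly specified parametric model for $\mu$ \cite{RY24,SR26}, or on a biased stratification of the outer samples \cite{HG23}. We know of no earlier exactly unbiased estimator of \eqref{eq:grad} with finite variance and expected cost that is based on joint samples and a nonparametric model.

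Our purpose is to extend the theorem of Goda and Kitade to this situation and to find the limits of the extension. We allow $m$ coordinates of $\xi$ to be beyond the control of the sampler, with only $K$ draws of $\eta$ for each $\xi$, and assume that $\mu$ and $J$ have smoothness $s$ in these coordinates. For their class of outer functions, where $\rho\leq1$, we obtain the decay rate $2^{-\beta\ell}$ with
\[ \beta=(1+\rho)\,\frac{2s}{2s+m} \]
whenever this number exceeds one. This is their exponent when $m=0$, and it is optimal when $m\geq1$. We treat all $\rho>0$, and for $\rho>1/2$ we prove that unbiased estimation with finite variance and expected cost is possible if and only if
\begin{align}\label{eq:iff}
m\leq2\rho s\qquad\text{and}\qquad m<2(K+1)s.
\end{align}
For $\rho\leq1/2$ the same holds except on the line $m=2\rho s$, which we do not settle.

Several tools are borrowed. That antithetic differences cancel the linear term of a general statistic is exploited in \cite{BGP19}. Expansion around a pilot estimate is classical in root-$n$ estimation of nonparametric functionals \cite{BR88,BM95,N00,RLTV08}, where thresholds of the forms $m/4$ and $m/(2\rho)$ are familiar. Independent undersmoothed regressions are used in \cite{NR18,MBKW24}. High-degree polynomial approximation and moment-matching priors come from \cite{LNS99}. These statistical works allow a bias and fix the sample size. Here the estimator must be exactly unbiased, the law of the outer variable is arbitrary, and the lower bounds must cover sequential procedures whose variance and cost are merely finite on each problem.

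\section{MLMC gradient estimation}\label{sec:mlmc}
\subsection{Sampling model and multilevel differences}
Let $\xi=(\zeta,z)$, where $\zeta$ is arbitrary and $z\in[0,1]^m$ with $m\geq0$. The sampler draws $\zeta$ and then supplies any number of conditionally i.i.d.\ \emph{records}
\[ (z_i,\eta_{i1},\ldots,\eta_{iK}),\qquad i=1,2,\ldots. \]
The point $z_i$ has the law of $z$ given $\zeta$, and $\eta_{i1},\ldots,\eta_{iK}$ are independent draws of $\eta$ given $\xi_i=(\zeta,z_i)$. The \emph{cost} of an estimator is the number of records it uses. For $m=0$ and $K=1$ this is the model of \cite{GK23}. For constant $\zeta$ and $K=1$ the records are joint samples of $(\xi,\eta)$.

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a $k\times d$ matrix and the operator norm of a derivative $D^jh_\xi$. For a vector- or matrix-valued function $v$ on $[0,1]^m$, let $\|v\|_{(s)}$ be the least $B\geq\sup\|v\|$ such that, on every subcube of side $a$, the function $v$ is uniformly within $Ba^s$ of a polynomial of degree at most $\lfloor s\rfloor$. This is finite for every function of H\"older class $C^s$. If $m=0$, then $s>0$ is arbitrary and $\|v\|_{(s)}=\|v\|$.

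Let $s,\rho>0$ and $R=\lceil\rho\rceil$. We use the following assumptions.
\begin{itemize}
\item[(A1)] There is $\lambda>0$ such that, for all $\xi,u,u'$,
\[ \|D^jh_\xi(u)\|\leq\lambda\quad(1\leq j\leq R),\qquad \|D^Rh_\xi(u)-D^Rh_\xi(u')\|\leq\lambda\|u-u'\|^{1+\rho-R}. \]
\item[(A2)] There are $B_1(\zeta),B_2(\zeta)\geq1$ with $\Bcal:=\EE[B_1^{2(1+\rho)}B_2^2]<\infty$ such that
\begin{align*}
\|\mu(\zeta,\cdot)\|_{(s)}&\leq B_1, & \EE_{\eta\mid\xi}\|g_\eta-\mu\|^{2(1+\rho)}&\leq B_1^{2(1+\rho)},\\
\|J(\zeta,\cdot)\|_{(s)}&\leq B_2, & \EE_{\eta\mid\xi}\|\nabla g_\eta-J\|^2&\leq B_2^2.
\end{align*}
\item[(A3)] $\EE\|(\nabla g_\eta)^\top h_\xi(0)\|^2<\infty$.
\end{itemize}
Nothing is assumed about the law of $z$, and $f_\xi$ need only be measurable in $\xi$.

For every $n$ we shall define an estimator $G_n$ from $n$ records with a common $\zeta$. Given $2^\ell$ such records, let $\psi_\ell=G_{2^\ell}$, and let $\psi_{\ell-1}^{(a)}$ and $\psi_{\ell-1}^{(b)}$ be $G_{2^{\ell-1}}$ computed from the two halves. The multilevel differences are
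\begin{align}\label{eq:delta}
\Delta\psi_0=\psi_0,\qquad \Delta\psi_\ell=\psi_\ell-\tfrac12\left(\psi_{\ell-1}^{(a)}+\psi_{\ell-1}^{(b)}\right)\quad(\ell\geq1).
\end{align}
An average of a fixed function of single records cancels in \eqref{eq:delta}. We therefore design $G_n$ to be very close to such an average.

\subsection{MLMC estimators}\label{sec:constr}
Throughout the rest of this section we assume
\begin{align}\label{eq:strict}
m<2s\min(\rho,K+1).
\end{align}
In our constructions we use at most $R$ inner samples of each record, that is, we replace $K$ by $\min(K,R)$. This does not change $\min(\rho,K+1)$.

The first ingredient lets some records act as \emph{donors}, from which $\mu$ and $J$ are predicted at the remaining \emph{targets}. It holds for every configuration of points and is proved in \ref{app:main}.

\begin{lemma}\label{lem:donor}
There is $C_*$, depending only on $m$ and $s$, with the following property. Let $z_i\in[0,1]^m$, $i\in I$, be $t$ points, and let $q_1,\ldots,q_H$ be positive integers with $C_*Hq_a^m\leq t$. From the points alone one can compute disjoint sets $I_1,\ldots,I_H\subset I$, with at most $t/2$ elements in total, and weights $w^a_{ij}$ for $i\in I_*:=I\setminus\bigcup_aI_a$ and $j\in I_a$, such that
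\begin{align}
\Big\|\sum_jw^a_{ij}v(z_j)-v(z_i)\Big\|&\leq C_*\|v\|_{(s)}q_a^{-s}\quad\text{for all $v$},\label{eq:W1}\\
\sum_j(w^a_{ij})^2&\leq C_*Hq_a^m/t,\label{eq:W2}\\
\sum_j\Big(\sum_i|w^a_{ij}|c_i\Big)^2&\leq C_*H\sum_ic_i^2\quad\text{for all real $c_i$}.\label{eq:W3}
\end{align}
Finding the sets and applying all the weights to scalar data takes $O(Ht\log t)$ operations.
\end{lemma}

The second ingredient is the \emph{polar form} $\widetilde P$ of a polynomial map $P$ of degree at most $r$. It is the unique symmetric map that is affine in each of $r$ arguments and satisfies $\widetilde P(y,\ldots,y)=P(y)$. For any centre $\theta$,
\begin{align}\label{eq:polar}
\widetilde P(\theta+v_1,\ldots,\theta+v_r)=\sum_{S\subseteq[r]}\frac{(r-|S|)!}{r!}\,D^{|S|}P(\theta)[v_S],
\end{align}
where $[r]=\{1,\ldots,r\}$ and $v_S=(v_a)_{a\in S}$. Indeed, the right side is symmetric and multi-affine, and on the diagonal it is Taylor's formula.

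Now put $Y_{ic}=(g_{\eta_{ic}}(x,\xi_i),\nabla g_{\eta_{ic}}(x,\xi_i))$ and
\[ r=R+1,\qquad \gamma_0=\frac{s}{2s+m},\qquad \gamma_1=\frac{2s}{2(K+1)s+m}. \]
A \emph{round} on a set $I$ of $t$ records consists of three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:donor} with $r+1$ donor sets $I_0,\ldots,I_r$, taking $q_0=\lceil t^{\gamma_0/s}\rceil$ and $q_1=\cdots=q_r=\lceil t^{\gamma_1/s}\rceil$. Since $m\gamma_0/s<1$ and $m\gamma_1/s<1$, this is allowed for all $t$ not less than some constant $t_0$.
\item For each target $i\in I_*$, compute a pilot estimate and $r$ further estimates
\[ \hat\mu_i=\sum_{j\in I_0}w^0_{ij}\,g_{\eta_{j1}}(x,\xi_j),\qquad V_{ia}=\sum_{j\in I_a}w^a_{ij}Y_{j1}\quad(a\in[r]). \]
\item Let $Q_i$ be the Taylor polynomial of $h_{\xi_i}$ of degree $R$ at $\hat\mu_i$, and let $P_i(u,W)=W^\top Q_i(u)$ for $(u,W)\in\RR^k\times\RR^{k\times d}$. Set
\begin{align}\label{eq:T}
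T_i=\sum_{\substack{A\subseteq[r]\\|A|\leq K}}\ \sum_{A'\subseteq A}(-1)^{|A|-|A'|}\,\widetilde P_i\left(Y_{i1},\ldots,Y_{i|A'|},(V_{ia})_{a\in[r]\setminus A'}\right).
\end{align}
\end{enumerate}
For $\rho\leq1$ this is simply $T_i=\widetilde P_i(Y_{i1},V_{i1})+\widetilde P_i(Y_{i1},V_{i2})-\widetilde P_i(V_{i1},V_{i2})$. In general, the signs are arranged so that the errors of the $V_{ia}$ affect the mean of $T_i$ only through products of at least $K+1$ of them.

We start with $I=[n]$ and, after each round, replace $I$ by $I\setminus I_*$. When fewer than $t_0$ records are left, we define $T_i$ for them by step~3 with $\hat\mu_i=0$ and $V_{ia}=0$. Finally,
\[ G_n=\frac1n\sum_{i=1}^nT_i. \]

For $m=0$ we use a simpler schedule. If $n<r+2$, all records are treated as left over. Otherwise, split $[n]$ into $r+2$ blocks whose sizes differ by at most one. Each block serves once as $I_*$, with the other blocks as $I_0,\ldots,I_r$ and $w^a_{ij}=1/|I_a|$. Then \eqref{eq:W1}--\eqref{eq:W3} hold with $t=n$ and a suitable constant.

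Given positive probabilities $\omega_0,\omega_1,\ldots$, our gradient estimator is the single term estimator
\begin{align}\label{eq:single}
\Delta\psi_\ell/\omega_\ell,\qquad\text{with the level $\ell$ drawn independently with probability $\omega_\ell$}.
\end{align}

\subsection{Theoretical analysis}
Our main result bounds the second moments of the differences \eqref{eq:delta}.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)} and \eqref{eq:strict}, with $K\leq R$ as above. Then
\[ \EE\|\Delta\psi_\ell\|^2\leq C\lambda^2\Bcal\,2^{-\beta\ell}\qquad\text{for all $\ell\geq1$}, \]
where $C$ depends only on $m,s,\rho,K$, and
\begin{align}\label{eq:beta}
\beta=\min\left\{2(1+\rho)\gamma_0,\ 2(K+1)\gamma_1,\ 1+2(1+\rho-K)\gamma_0,\ 1+2\gamma_1\right\}>1.
\end{align}
In particular, for $K=1$,
\[ \beta=\min\left\{\frac{2(1+\rho)s}{2s+m},\ \frac{8s}{4s+m}\right\}, \]
and the first entry is the minimum when $\rho\leq1$.
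\end{theorem}

\begin{corollary}\label{cor:main}
Assume also \textup{(A3)}, and let $\omega_\ell\propto2^{-\tau\ell}$ with $1<\tau<\beta$. Then \eqref{eq:single} is an unbiased estimator of $\nabla F(x)$ with finite variance. Its expected numbers of records, function evaluations and arithmetic operations are finite.
\end{corollary}

Both statements are proved in \ref{app:main}. The estimator does not need to know $\lambda$, $B_1$ or $B_2$. If $\Bcal$ and the moment in (A3) are bounded over $x\in\mathcal X$, so is its second moment, and the usual convergence results for stochastic gradient descent apply.

\begin{remark}[Comparison with \cite{GK23}]
Let $m=0$ and $\rho\leq1$. Then \eqref{eq:strict} always holds, $\beta=1+\rho$, and (A1) follows from the smoothness assumptions of \cite[Theorem~2]{GK23}. Take
\[ B_1=1+2\big(\EE_{\eta\mid\xi}\|g_\eta\|^{2(1+\rho)}\big)^{1/(2+2\rho)},\qquad B_2=1+\big(\EE_{\eta\mid\xi}\|\nabla g_\eta\|^2\big)^{1/2}. \]
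By the Cauchy--Schwarz inequality, (A2) holds if $g_\eta$ has $4(1+\rho)$ moments and $\nabla g_\eta$ has four. These are the moments used in the proof in \cite{GK23}. The statement in the arXiv version has the two exponents interchanged. Under that reading, H\"older's inequality gives our assumptions with $\rho/(1+\rho)$ in place of $\rho$, so Corollary~\ref{cor:main} applies either way. Under either set of moments, (A3) is equivalent to square integrability of their level-zero term, which their corollary also requires.
\end{remark}

\begin{remark}[First derivatives suffice]\label{rem:first}
One may replace $Q_i$ by the polynomial of degree $R$ that interpolates $h_{\xi_i}$ on $\hat\mu_i+t^{-\gamma_0}\{j\in\mathbb Z_{\geq0}^k:j_1+\cdots+j_k\leq R\}$, with $t=1$ for leftover records. The estimator then evaluates only $g_\eta$, $\nabla g_\eta$ and $\nabla f_\xi$, as in \cite{GK23}. Theorem~\ref{thm:main} remains true, with $C$ depending also on $k$; see the end of \ref{app:main}.
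\end{remark}

\section{Gradient estimation at and beyond the threshold}\label{sec:sharp}
\subsection{An estimator for a boundary case}\label{sec:boundary}
Suppose that $m=2\rho s$ and $\rho<K+1$. The first entry of \eqref{eq:beta} now equals one, while the other three still exceed one. The first entry comes from the Taylor remainder $h_{\xi_i}-Q_i$, so we add an estimate of that remainder. In this subsection the bound $B_1(\zeta)$ is assumed known.

Fix $\kappa\in(0,1)$. In a round with $t$ records, put $L=\lceil(\log t)^\kappa\rceil$ and $\delta=(L/t)^{\gamma_0}$. Apply Lemma~\ref{lem:donor} with three groups of donor sets:
\begin{itemize}
\item $4L+1$ sets with $q_a=\lceil\delta^{-1/s}\rceil$. Each gives an estimate of $\mu(\xi_i)$, and $\hat\mu_i$ is now their coordinatewise median.
\item $r$ sets with $q_a=\lceil t^{\gamma_1/s}\rceil$, giving $V_{i1},\ldots,V_{ir}$ as before.
\item $L+1$ sets with $q_a=\lceil(L^{3+\rho}/\delta)^{1/s}\rceil$, giving $V^*_{i1},\ldots,V^*_{i,L+1}$ in the same way.
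\end{itemize}
We enlarge $t_0$ so that the lemma applies, $\delta\leq1$ and $L\geq r$ for $t\geq t_0$.

Let $\varrho=C_0B_1\delta$, with a constant $C_0\geq1$ fixed in \ref{app:boundary}. We use Jackson's theorem \cite[Chapter~5]{T63}: if a function on $[-1,1]^k$ has derivatives of orders $0,\ldots,R$ bounded by one, and its $R$th derivative is $(1+\rho-R)$-H\"older with constant one, then a polynomial of degree at most $L$, depending linearly on the function, approximates it uniformly within $C(k,\rho)L^{-1-\rho}$. After rescaling, this gives a polynomial $Q_i^*$ of degree at most $L$ with
\begin{align}\label{eq:jackson}
\|h_{\xi_i}-Q_i-Q_i^*\|\leq C\lambda(\varrho/L)^{1+\rho}\qquad\text{on }\hat\mu_i+[-\varrho,\varrho]^k.
\end{align}
Put $P_i^*(u,W)=W^\top Q_i^*(u)$. For every target we replace $T_i$ by $T_i+T_i^*$, where
\[ T_i^*=\widetilde{P_i^*}(V^*_{i1},\ldots,V^*_{i,L+1}). \]
The rest of the construction is unchanged.

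\subsection{Theoretical analysis}
The correction gains a power of $\ell$, which is enough when $\rho>1/2$.

\begin{theorem}\label{thm:boundary}
Assume \textup{(A1)--(A3)}, $m=2\rho s$ and $\rho<K+1$. The estimator of Section~\ref{sec:boundary} satisfies
\[ \EE\|\Delta\psi_\ell\|^2\leq C\lambda^2\Bcal\,2^{-\ell}\ell^{-\kappa(1+2\rho)}\qquad(\ell\geq1), \]
where $C$ depends only on $m,s,\rho,K,k,\kappa$. If $\rho>1/2$, choose $\kappa$ with $\kappa(\rho+1/2)>1$ and let $\omega_\ell\propto2^{-\ell}(\ell+1)^{-\kappa(\rho+1/2)}$. Then \eqref{eq:single} is unbiased, has finite variance, and uses a finite expected number of records.
\end{theorem}

For the converse we use the following simple problems. Let $d=k=1$, let $\xi=z$ be uniform on $[0,1]^m$, and let
\begin{align}\label{eq:hard}
\eta\in\{-1,1\},\qquad \EE[\eta\mid z]=\mu(z),\qquad g_\eta(x,\xi)=x+\eta,\qquad 0\leq\mu\leq\tfrac12,\qquad\|\mu\|_{(s)}\leq1.
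\end{align}
The outer function $f$ is known and does not depend on $\xi$, so only $\mu$ is unknown. At $x=0$, (A2) holds with $B_1=2$ and $B_2=1$, and (A3) is trivial. A \emph{sequential estimator} uses an independent random seed, reads records up to a stopping time $N$, and returns a function $\widehat G$ of the seed and the records it has read.

\begin{theorem}\label{thm:lower}
Let $m,K\geq1$ and $s,\rho>0$ be arbitrary. Suppose that either
\[ \textup{(i)}\quad p>\frac{2(1+\rho)s}{2s+m},\qquad\text{or}\qquad\textup{(ii)}\quad p=1\ \text{ and }\ m\geq2(K+1)s. \]
Then there is a strongly convex $f$ satisfying \textup{(A1)} for which no sequential estimator has
\[ \EE[\widehat G]=F'(0),\qquad\EE[\widehat G^2]<\infty,\qquad\EE[N^p]<\infty \]
on every problem \eqref{eq:hard}.
\end{theorem}

The proofs are in \ref{app:boundary} and \ref{app:lower}. Condition (i) holds with $p=1$ exactly when $m>2\rho s$. Together with Corollary~\ref{cor:main}, the two theorems therefore give the characterization announced in the introduction.

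\begin{corollary}\label{cor:iff}
Suppose that $\rho>1/2$ or $m\neq2\rho s$, and let the estimator be given the outer functions and the bound $B_1$. An estimator that is unbiased and has finite variance and finite expected cost on every problem satisfying \textup{(A1)--(A3)} exists if and only if \eqref{eq:iff} holds.
\end{corollary}

\begin{remark}
For $m\geq1$ and $\rho\leq1$, the exponent $\beta$ of Theorem~\ref{thm:main} is optimal, however large the fixed number $K$ is. Suppose that some differences use $2^\ell$ records, have means summing to $\nabla F(x)$, and have second moments $O(2^{-\beta'\ell})$ on each problem, with $\beta'>\beta$. Taking $\omega_\ell\propto2^{-\tau\ell}$ in \eqref{eq:single}, with $\beta<p<\tau<\beta'$, would contradict case (i).
\end{remark}

\section{Two test problems}
We check that the two models used for experiments in \cite[Section~4]{GK23} can be handled with joint samples alone, that is, with constant $\zeta$ and $K=1$.

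\subsection{Invariant logistic regression}
Here $z\in\RR^{10}$ is Gaussian, $\eta$ is $z$ plus Gaussian noise, $g_\eta=\eta^\top x$, and $f_\xi(u)=\log(1+e^{-b(z)u})$ with a label $b(z)\in\{-1,1\}$. The discontinuity of $b$ does no harm, and (A1) holds for every $\rho$. Since $z$ is unbounded, we compute $G_n$ after rescaling $[-a,a]^{10}$ to the unit cube, where $a=1+\max_{i\leq n}\|z_i\|_\infty$. As $\mu$ and $J$ are linear, the bounds in (A2) hold there for every $s$, with $B_1,B_2=O(a)$.

The key estimate \eqref{eq:key} below is conditional on the points $z_i$, and its terms $\phi_i$ do not depend on $a$. Every moment of $a$ grows at most like a power of $\log n$. Hence the decay in Theorem~\ref{thm:main} holds with any exponent below $\beta$, and Corollary~\ref{cor:main} is unchanged. For example, $\rho=2$ and $s=3$ give $\beta=12/11$.

\subsection{Instrumental variable regression}
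Here $Z$ is uniform on a square, so $m=2$, and $X$ is a linear function of $Z$ plus independent Gaussian noise. We use the formulation of Example~\ref{exm:iv}. If the true regression function, $r_x$ and $\nabla r_x$ grow at most polynomially in $X$, then $\mu$ and $J$ are Gaussian convolutions, and (A1)--(A3) hold for every $s$. With $\rho=1$ and $s>1$ we obtain $\beta=2s/(s+1)$, which can be made arbitrarily close to the value $2$ available with exact conditional sampling.

\section{Concluding remarks}
Smoothness of the inner conditional means can take the place of repeated conditional sampling in unbiased gradient estimation, and \eqref{eq:iff} says how much is needed. Its two constraints behave differently. The one set by the outer function cannot be relaxed by any fixed number of inner samples, but for $\rho>1/2$ its boundary is attainable. The one set by $K$ excludes its boundary.

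Two questions remain.
\begin{itemize}
\item The case $m=2\rho s$ with $\rho\leq1/2$ is open. The logarithmic gain in Theorem~\ref{thm:boundary} is too small there, and Theorem~\ref{thm:lower} does not exclude a finite expected cost.
\item The constant in Theorem~\ref{thm:main} does not depend on $d$ or $k$, but our bound on it grows quickly with $m$, $s$ and $\rho$. We have not tested the estimators numerically, and their practical efficiency deserves a separate study.
\end{itemize}

\appendix
\def\thesection{Appendix~\Alph{section}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with the donor sets. The determinant argument below is a standard device in row selection; see, e.g., \cite{CMP20}.

\begin{proof}[Proof of Lemma~\ref{lem:donor}]
Let $p_i\in\RR^\nu$ be the vector of monomials of degree at most $\lfloor s\rfloor$ at $z_i$. We claim that, for some $C'=C'(\nu)\geq1$, any finite family of these vectors and any real $N\geq1$ admit a subfamily $S$ with $|S|\leq C'N$ and weights such that
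\begin{align}\label{eq:select}
\sum_{j\in S}w_{ij}p_j=p_i,\qquad\sum_{j\in S}w_{ij}^2\leq1/N\qquad(i\notin S).
\end{align}

Work in the span of the family. Start with a basis $S$, chosen by taking a longest vector, projecting the family onto its orthogonal complement, and repeating. When a member of the family is expanded in this basis, each coefficient is at most one plus the sum of the later ones, in absolute value. The absolute values therefore sum to less than $2^\nu$. With $G=\sum_{j\in S}p_jp_j^\top$, the \emph{leverage} $p_i^\top G^{-1}p_i$ is the sum of the squared coefficients, and is at most $4^\nu$.

Now make passes with thresholds $\alpha=1,\frac12,\frac14,\ldots$, ending with the first $\alpha\leq1/N$. In a pass, visit each unselected index and add it to $S$, updating $G$, if its current leverage exceeds $\alpha$. Leverages can only decrease. Hence those of unselected indices are at most $\alpha$ after the pass, and at most $4^\nu\alpha$ before it.

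Suppose that a pass adds $n$ indices. Each addition multiplies $\det G$ by more than $1+\alpha\geq2^\alpha$, whereas $G_{\rm new}\preceq(1+4^\nu\alpha n)G_{\rm old}$. Thus $2^{\alpha n}\leq(1+4^\nu\alpha n)^\nu$, which bounds $\alpha n$ in terms of $\nu$. Summing over the passes gives $|S|\leq C'N$. The weights $w_{ij}=p_i^\top G^{-1}p_j$ satisfy \eqref{eq:select}, because $\sum_jw_{ij}^2$ is the final leverage of $i$. This proves the claim. Note also that $\sum_j|w_{ij}|\leq\sqrt{C'}$.

Set $C_*=4C'$. For $a=1,\ldots,H$ in turn, partition the unit cube into $q_a^m$ cells of side $1/q_a$. If a cell contains $T\geq1$ points that are not yet donors, apply the claim to them with
\[ N=\max(T,t/q_a^m)/(4C'H)\geq1. \]
Let $I_a$ collect the selected indices, and set weights between different cells to zero. Then $|I_a|\leq(t+t)/(4H)$. The weights reproduce polynomials, so \eqref{eq:W1} holds with constant $1+\sqrt{C'}\leq C_*$. Inequality \eqref{eq:W2} follows from \eqref{eq:select}. The matrix $(|w^a_{ij}|)$ is block diagonal, and each block has squared Frobenius norm at most $T/N\leq C_*H$, which gives \eqref{eq:W3}.

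For each $a$ we sort the points into cells and make $O(\log t)$ passes of linear cost. The factorized form of $w_{ij}$ allows all the weights to be applied in linear time.
\end{proof}

In the rest of this appendix and in \ref{app:boundary} we condition on $\zeta,z_1,\ldots,z_n$, unless stated otherwise. All index sets and weights are then deterministic, and the $Y_{ic}$ are independent. Write
\[ \theta_i=(\mu_i,J_i)=(\mu(\xi_i),J(\xi_i)),\qquad\varepsilon_{ic}=Y_{ic}-\theta_i,\qquad\Lambda=\lambda B_1^{1+\rho}B_2. \]
We use the norm $|(u,W)|_*=(\|u\|^2/B_1^2+\|W\|^2/B_2^2)^{1/2}$, and write $\|\cdot\|_*$ for the induced norm of multilinear maps into $\RR^d$. By (A2), $\EE|\varepsilon_{ic}|_*^2\leq2$.

Many targets share the same donors, so their errors are dependent. The next lemma controls this dependence.

\begin{lemma}\label{lem:multi}
In a round with $t$ records and $H$ donor sets, let $S$ index $j\geq1$ of these sets. Suppose that the errors $v_{ia}=\sum_lw^a_{il}Y_{l1}-\theta_i$, $a\in S$, satisfy $|\EE v_{ia}|_*\leq b$ and $\EE|v_{ia}|_*^2\leq\sigma^2$. Let $M_i$, $i\in I_*$, be random $j$-linear maps determined by the other donor sets, with $\EE\|M_i\|_*^2\leq M^2$. Then
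\[ \Big\|\sum_{i\in I_*}M_i[v_{iS}]\Big\|_{L^2}\leq M\left(tb^j+j\sqrt{2C_*Ht}\,\sigma^{j-1}\right). \]
\end{lemma}

\begin{proof}
Replace the arguments by their means, one at a time. The sum with all arguments replaced has norm at most $Mtb^j$. The change made at argument $a$ is
\[ \sum_iL_i[v_{ia}-\EE v_{ia}]=\sum_{l\in I_a}\Big(\sum_iw^a_{il}L_i\Big)[\varepsilon_{l1}], \]
where the linear maps $L_i$ do not depend on the data in $I_a$. By independence of the donor sets, $\EE\|L_i\|_*^2\leq M^2\sigma^{2(j-1)}$. The terms on the right are orthogonal in $L^2$. By \eqref{eq:W3}, their sum has second moment at most
\[ 2\,\EE\sum_l\Big(\sum_i|w^a_{il}|\,\|L_i\|_*\Big)^2\leq2C_*HtM^2\sigma^{2(j-1)}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants $C$ depend only on $m,s,\rho,K$.

\emph{Step 1: decomposition.} Put $v_{ia}=V_{ia}-\theta_i$. Expanding \eqref{eq:T} by \eqref{eq:polar} gives
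\[ T_i=\sum_{\substack{U\subseteq[K],\ S\subseteq[r]\\|U|+|S|\leq r}}c_{U,S}\,D^{|U|+|S|}P_i(\theta_i)[\varepsilon_{iU},v_{iS}], \]
with coefficients that depend only on $r,K,U,S$. For $U=\emptyset$,
\[ \frac{r!\,c_{\emptyset,S}}{(r-|S|)!}=\sum_{|A|\leq K}\ \sum_{A'\subseteq A\setminus S}(-1)^{|A|-|A'|}=\sum_{A\subseteq S,\ |A|\leq K}(-1)^{|A|}. \]
Hence $c_{\emptyset,\emptyset}=1$, and $c_{\emptyset,S}=0$ for $1\leq|S|\leq K$. Let $\Psi_i(u,W)=W^\top h_{\xi_i}(u)$. Since $K\leq R$, we may define
\[ \phi_i=\sum_{U\subseteq[K]}c_{U,\emptyset}\,D^{|U|}\Psi_i(\theta_i)[\varepsilon_{iU}]. \]
This is a fixed function of $\zeta$ and the $i$th record, with conditional mean $J_i^\top h_{\xi_i}(\mu_i)$. We have $T_i-\phi_i=X_i^{(1)}+X_i^{(2)}+X_i^{(3)}$, where
\begin{align*}
X_i^{(1)}&=(P_i-\Psi_i)(\theta_i),\\
X_i^{(2)}&=\sum_{U\neq\emptyset}c_{U,\emptyset}D^{|U|}(P_i-\Psi_i)(\theta_i)[\varepsilon_{iU}]+\sum_{U\neq\emptyset,\ S\neq\emptyset}c_{U,S}D^{|U|+|S|}P_i(\theta_i)[\varepsilon_{iU},v_{iS}],\\
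X_i^{(3)}&=\sum_{|S|\geq K+1}c_{\emptyset,S}D^{|S|}P_i(\theta_i)[v_{iS}].
\end{align*}

\emph{Step 2: derivatives.} Let $e_i=\|\hat\mu_i-\mu_i\|/B_1$. Taylor's theorem and (A1) give
\begin{align}\label{eq:taylor}
\|D^j(Q_i-h_{\xi_i})(\mu_i)\|\leq C\lambda(B_1e_i)^{1+\rho-j}\qquad(0\leq j\leq R).
\end{align}
For any map $\Phi(u,W)=W^\top q(u)$, the product rule gives
\begin{align}\label{eq:product}
\|D^j\Phi(\theta_i)\|_*\leq B_2B_1^j\|D^jq(\mu_i)\|+jB_2B_1^{j-1}\|D^{j-1}q(\mu_i)\|,
\end{align}
where the last term is absent for $j=0$. Using $B_1\geq1$, $R<1+\rho$ and $D^{R+1}Q_i=0$, we obtain
\begin{align}
\|X_i^{(1)}\|&\leq C\Lambda e_i^{1+\rho},\label{eq:d0}\\
\|D^j(P_i-\Psi_i)(\theta_i)\|_*&\leq C\Lambda\big(e_i^{1+\rho-K}+e_i^{1+\rho}\big)&&(1\leq j\leq K),\label{eq:d1}\\
\|D^jP_i(\theta_i)\|_*&\leq C\Lambda\big(1+e_i^{1+\rho}\big)&&(2\leq j\leq r).\label{eq:d2}
\end{align}

\emph{Step 3: one round.} For independent centred Euclidean vectors $Z_j$ and $p\geq2$, the Marcinkiewicz--Zygmund inequality gives $\|\sum_jZ_j\|_{L^p}\leq C_p(\sum_j\|Z_j\|_{L^p}^2)^{1/2}$, with $C_p$ independent of the dimension. Note that $m\gamma_0/s-1=-2\gamma_0$ and $m\gamma_1/s-1=1-2(K+1)\gamma_1<0$. Thus \eqref{eq:W1}, \eqref{eq:W2} and (A2) yield
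\[ \|e_i\|_{L^{2(1+\rho)}}\leq Ct^{-\gamma_0},\qquad|\EE v_{ia}|_*\leq Ct^{-\gamma_1},\qquad\EE|v_{ia}|_*^2\leq\sigma^2:=C\big(t^{-2\gamma_1}+t^{1-2(K+1)\gamma_1}\big), \]
and $\sigma\leq C$. By \eqref{eq:d0} and the triangle inequality,
\begin{align}\label{eq:X1}
\Big\|\sum_{i\in I_*}X_i^{(1)}\Big\|_{L^2}\leq C\Lambda t^{1-(1+\rho)\gamma_0}.
\end{align}

Given the data of the donors, the $X_i^{(2)}$, $i\in I_*$, are independent and centred. In each of their terms, the multilinear map and all its arguments are mutually independent. So \eqref{eq:d1} and \eqref{eq:d2} give
\begin{align}\label{eq:X2}
\Big\|\sum_{i\in I_*}X_i^{(2)}\Big\|_{L^2}\leq C\Lambda\sqrt t\,\big(t^{-(1+\rho-K)\gamma_0}+\sigma\big).
\end{align}

Every term of $X_i^{(3)}$ has at least $K+1\geq2$ arguments. Lemma~\ref{lem:multi} and \eqref{eq:d2} therefore give
\begin{align}\label{eq:X3}
\Big\|\sum_{i\in I_*}X_i^{(3)}\Big\|_{L^2}\leq C\Lambda\big(t^{1-(K+1)\gamma_1}+\sqrt t\,\sigma\big).
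\end{align}
By the definition of $\beta$, these three bounds add up to at most $C\Lambda t^{1-\beta/2}$.

\emph{Step 4: all rounds.} If $m\geq1$, then $\beta\leq2(K+1)\gamma_1<2$ and $t$ is at least halved in each round. If $m=0$, then $\beta\leq2$ and there are at most $r+2$ rounds. In both cases the triangle inequality bounds the total contribution of the rounds by $C\Lambda n^{1-\beta/2}$. The number of leftover records is bounded. Each has $e_i\leq1$ and $|v_{ia}|_*\leq\sqrt2$, and so contributes at most $C\Lambda$ by \eqref{eq:d0}--\eqref{eq:d2}. We conclude that, for every $n\geq1$ and every configuration of points,
\begin{align}\label{eq:key}
\Big\|G_n-\frac1n\sum_{i=1}^n\phi_i\Big\|_{L^2}\leq C\Lambda n^{-\beta/2}.
\end{align}
The $\phi_i$ cancel in \eqref{eq:delta}, so $\|\Delta\psi_\ell\|_{L^2}\leq C\Lambda2^{-\beta\ell/2}$ for $\ell\geq1$. Squaring and removing the conditioning proves the bound, because $\EE\Lambda^2=\lambda^2\Bcal$.

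The first two entries of \eqref{eq:beta} exceed one exactly when \eqref{eq:strict} holds, and the last two always do. The formula for $K=1$ follows from $\gamma_0,\gamma_1\leq1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Expectations in this proof are unconditional. In $\phi_i$, write $h_\xi=h_\xi(0)+(h_\xi-h_\xi(0))$. The first part is square integrable by (A3) and Jensen's inequality. The second has second moment at most $C\lambda^2\Bcal$ by (A1) and \eqref{eq:product}. Since $\EE\phi_i=\nabla F(x)$, estimate \eqref{eq:key} shows that $\psi_0\in L^2$ and $\EE\psi_\ell\to\nabla F(x)$.

The second moment of \eqref{eq:single} is $\sum_\ell\EE\|\Delta\psi_\ell\|^2/\omega_\ell$, which is finite because $\tau<\beta$. Its mean is the telescoping sum $\sum_\ell\EE\Delta\psi_\ell=\nabla F(x)$. Level $\ell$ uses $2^\ell$ records and, for fixed $d$ and $k$, $O((\ell+1)2^\ell)$ evaluations and operations. These have finite expectations because $\tau>1$.
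\end{proof}

To verify Remark~\ref{rem:first}, put $\epsilon=t^{-\gamma_0}$. The difference between the interpolant and the Taylor polynomial has degree at most $R$ and is $O(\lambda\epsilon^{1+\rho})$ at the nodes. By scaling, its $j$th derivative at $\hat\mu_i$ is $O(\lambda\epsilon^{1+\rho-j})$. Hence the interpolant satisfies \eqref{eq:taylor} with $e_i+\epsilon$ in place of $e_i$. The quantity $e_i+\epsilon$ obeys the same bounds as $e_i$ up to a constant, so the rest of the proof is unchanged.

\section{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}
We keep the notation and conditioning of \ref{app:main}, and let constants depend also on $k$ and $\kappa$. Consider one round, and note that it has $H\leq CL$ donor sets.

\emph{Step 1: the pilot.} Since $L\delta^{-m/s}/t=\delta^2$, each of the $4L+1$ independent estimates of $\mu_i$ has mean squared error at most $CB_1^2\delta^2$, by \eqref{eq:W1} and \eqref{eq:W2}. Choose $C_0$ so that this is at most $\varrho^2/16$, and let $y_i=\|\hat\mu_i-\mu_i\|_\infty/\varrho$. A coordinate of the median can be off by more than $\varrho y$ only if at least $2L+1$ of the estimates are. Chebyshev's inequality thus gives, for $y\geq1$,
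\[ \PP(y_i>y)\leq k2^{4L+1}(16y^2)^{-2L-1}\leq k16^{-L}y^{-4L}. \]
Let $\Gamma_i=1$ if $y_i\leq1$, and $\Gamma_i=(2y_i)^L$ otherwise. Integrating the tail bound, and using $L\geq1+\rho$, we get
\begin{align}\label{eq:Gamma}
\EE[\Gamma_i^2;\,y_i>1]\leq2k4^{-L},\qquad\EE\Gamma_i^2\leq C,\qquad\|e_i\|_{L^{2(1+\rho)}}\leq C\delta.
\end{align}

The proofs of \eqref{eq:X2} and \eqref{eq:X3} now apply with an extra factor $L^C$. The last three entries of \eqref{eq:beta} exceed one. Hence the sums of $X_i^{(2)}$ and $X_i^{(3)}$ have $L^2$ norm at most $C\Lambda t^{1/2-c}$ for some $c>0$. It remains to treat
\begin{align}\label{eq:split}
X_i^{(1)}+T_i^*=(P_i+P_i^*-\Psi_i)(\theta_i)+\big(T_i^*-P_i^*(\theta_i)\big).
\end{align}

\emph{Step 2: approximation.} By \eqref{eq:jackson} and Taylor's theorem, $\|Q_i^*\|\leq C\lambda\varrho^{1+\rho}$ on the cube $\hat\mu_i+[-\varrho,\varrho]^k$. A polynomial of degree at most $L$ that is bounded by one on $[-1,1]$ has derivative bounded by $L^2$ there (Markov), and is bounded by $(2|y|)^L$ at $|y|\geq1$ (Chebyshev). Apply the first fact to partial derivatives on the cube, and the second along the line through $\hat\mu_i$ and $\mu_i$. This gives, with $C$ independent of $j$,
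\begin{align}\label{eq:markov}
\|D^jQ_i^*(\mu_i)\|\leq C\lambda\varrho^{1+\rho}(kL^2/\varrho)^j\,\Gamma_i\qquad(j\geq0).
\end{align}
The first term of \eqref{eq:split} is at most $C\Lambda(\delta/L)^{1+\rho}$ in norm when $y_i\leq1$, by \eqref{eq:jackson}. When $y_i>1$ it is at most $C\Lambda\delta^{1+\rho}\Gamma_i$, by \eqref{eq:d0} and \eqref{eq:markov}. By \eqref{eq:Gamma}, its sum over the targets has $L^2$ norm at most $C\Lambda t(\delta/L)^{1+\rho}$.

\emph{Step 3: estimating the polynomial.} From \eqref{eq:product} and \eqref{eq:markov},
\[ \|D^jP_i^*(\theta_i)\|_*\leq C\Lambda\delta^{1+\rho}(2kL^2/\delta)^j\,\Gamma_i. \]
By \eqref{eq:W1} and \eqref{eq:W2}, the errors $V^*_{ia}-\theta_i$ satisfy the assumptions of Lemma~\ref{lem:multi} with $b=C\delta L^{-3-\rho}$ and $\sigma=\delta L^C$. Expand $T_i^*$ by \eqref{eq:polar}, in which the coefficients of the sets of size $j$ add up to $1/j!$. The lemma gives
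\begin{align*}
\Big\|\sum_{i\in I_*}\big(T_i^*-P_i^*(\theta_i)\big)\Big\|_{L^2}
&\leq C\Lambda\delta^{1+\rho}\sum_{j=1}^{L+1}\frac{(2kL^2/\delta)^j}{j!}\left(tb^j+j\sqrt{Lt}\,\sigma^{j-1}\right)\\
&\leq C\Lambda\left(t(\delta/L)^{1+\rho}+\sqrt t\,\delta^\rho L^{CL}\right).
\end{align*}
Because $\kappa<1$, we have $L^{CL}=t^{o(1)}$, and so $\sqrt t\,\delta^\rho L^{CL}\leq Ct^{1/2-c}$ for some $c>0$.

\emph{Step 4: conclusion.} On the line $m=2\rho s$ we have $(1+\rho)\gamma_0=1/2$, so $t(\delta/L)^{1+\rho}=\sqrt t\,L^{-\rho-1/2}$. Put $a=\kappa(\rho+1/2)$. A round with $t_0\leq t\leq n$ contributes at most
\[ C\Lambda\sqrt t\,(\log t)^{-a}\leq C\Lambda t^{1/4}n^{1/4}(\log2n)^{-a}. \]
Summing over the rounds and the leftover records proves \eqref{eq:key} with right side $C\Lambda n^{-1/2}(\log2n)^{-a}$. The bound on $\Delta\psi_\ell$ follows as before. If $a>1$, the series $\sum_{\ell\geq1}\EE\|\Delta\psi_\ell\|^2/\omega_\ell$, with unconditional expectations, and $\sum_{\ell\geq1}\omega_\ell2^\ell$ are both dominated by multiples of $\sum_\ell\ell^{-a}<\infty$. Level zero and unbiasedness are handled as in Corollary~\ref{cor:main}.\qed

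\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Auxiliary notation in this appendix is independent of the previous two. We first use Baire's theorem to turn finiteness on each problem into bounds that are uniform on a smaller family. We then find, within that family, two mixtures that the estimator cannot separate.

\emph{Step 1: the problems.} In case (i), choose a non-integer $\nu>1+\rho$ and $\vartheta\in(0,1)$ such that
\begin{align}\label{eq:choice}
2\nu<p(2+m/s-\vartheta).
\end{align}
Then choose an integer $L'$ with $\vartheta L'>m/s+2\nu$, and put $L=2L'-1$. In case (ii), put $\nu=K+1$ and $L=K$.

Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]$. Set $f'(y)=c_0y+\chi(y)|y|^\nu$ in case (i), and $f'(y)=c_0y+\chi(y)y^\nu$ in case (ii). Then (A1) holds, $f$ is strongly convex for large $c_0$, and
\[ F'(0)=\int_{[0,1]^m}\big(c_0\mu(z)+\mu(z)^\nu\big)\,dz. \]

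Fix a nonzero smooth $\varphi$ with $0\leq\varphi\leq1$ and compact support in $(0,1)^m$. Let $\varphi_Q$ be its copy rescaled to a dyadic cube $Q$. In case (ii), let $\Qcal_j$ consist of all dyadic cubes of side $2^{-j}$. In case (i), keep only those on which the first coordinate lies in $[1/(j+1),1/j]$. With $\delta_j=c2^{-js}$, define
\[ \mu_\sigma=\sum_{j\geq1}\delta_j\sum_{Q\in\Qcal_j}\sigma_Q\varphi_Q,\qquad\sigma\in\Sigma:=[0,1]^{\bigcup_j\Qcal_j}. \]
On a cube of side $a$, the levels with $2^{-j}<a$ add up to at most $Cca^s$. Every other level is within $C\delta_j(2^ja)^{\lfloor s\rfloor+1}$ of its Taylor polynomial of degree $\lfloor s\rfloor$, and these errors also add up to at most $Cca^s$. So all $\mu_\sigma$ satisfy \eqref{eq:hard} once $c>0$ is fixed small enough.

\emph{Step 2: uniform bounds.} Suppose that an estimator as in the theorem exists. The space $\Sigma$ is compact and metrizable in the product topology, and $\sigma\mapsto\mu_\sigma$ is continuous for the uniform norm. Hence $\EE_\sigma X$ is continuous in $\sigma$ for every bounded function $X$ of the seed and finitely many records. In particular, $\PP_\sigma(N\geq n)$ is continuous, and
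\[ \EE_\sigma\widehat G^2=\sup_n\EE_\sigma[\min(\widehat G^2,n);\,N\leq n] \]
is lower semicontinuous. By Baire's theorem there are $V<\infty$ and a nonempty open set $O$ on which $\EE_\sigma\widehat G^2\leq V$.

Fix $\epsilon\in(0,1)$. For each $\sigma$ we have $n^p\PP_\sigma(N\geq n)\to0$. A second application of Baire's theorem gives $n_0$ and a nonempty open $O_\epsilon\subseteq O$ such that
\begin{align}\label{eq:tail}
n^p\PP_\sigma(N\geq n)\leq\epsilon\qquad(n\geq n_0,\ \sigma\in O_\epsilon).
\end{align}
Below, $V$, $C$ and $c_1>0$ do not depend on $\epsilon$ or $j$.

\emph{Step 3: two mixtures.} Let $\pi_0$ and $\pi_1$ put mass $2^{-L}\binom{L+1}{l}$ at $l/(L+1)$, for even and for odd $l\in\{0,\ldots,L+1\}$ respectively. Integration against $\pi_0-\pi_1$ is a multiple of a finite difference of order $L+1$. It annihilates polynomials of degree at most $L$. It does not annihilate $y^\nu$, by the mean value theorem for finite differences, since the $(L+1)$st derivative of $y^\nu$ has no zero in $(0,1)$.

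Fix $\sigma^*\in O_\epsilon$. For large $j$, every $\sigma$ that agrees with $\sigma^*$ outside $\Qcal_j$ lies in $O_\epsilon$. For $b=0,1$, let $\PP_b$ be the law of the seed and the records when the $\sigma_Q$, $Q\in\Qcal_j$, are drawn independently from $\pi_b$ and the other coordinates are those of $\sigma^*$. Write $\delta=\delta_j$ and $M=2^{jm}$, and take $j$ so large that $\delta\leq1/4$. Let $\mu^\circ$ be $\mu_{\sigma^*}$ with level $j$ removed.

In case (i), $\mu^\circ$ vanishes on the cubes of $\Qcal_j$, whose total volume is of order $j^{-2}$. In case (ii), $\int_Q(\mu^\circ+\delta y\varphi_Q)^\nu$ is a polynomial in $y$ of degree $L+1$, whose leading coefficient does not depend on $\mu^\circ$. Unbiasedness therefore gives, for large $j$,
\begin{align}\label{eq:gap}
|\EE_0\widehat G-\EE_1\widehat G|\geq\begin{cases}c_1j^{-2}\delta^\nu&\text{in case (i)},\\c_1\delta^{K+1}&\text{in case (ii)}.\end{cases}
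\end{align}

Let $\mathsf H_n^2=\int(\sqrt{d\PP_0}-\sqrt{d\PP_1})^2$, computed for the seed and the first $\min(N,n)$ records. The variable $\widehat G\mathbf 1_{\{N\leq n\}}$ is a function of these data. Apply the Cauchy--Schwarz inequality on $\{N\leq n\}$ and on $\{N>n\}$. With \eqref{eq:tail}, this yields
\begin{align}\label{eq:hell}
|\EE_0\widehat G-\EE_1\widehat G|\leq2\sqrt V\left(\mathsf H_n+\sqrt{\epsilon n^{-p}}\right)\qquad(n\geq n_0).
\end{align}

Given the points $z_i$, the inner samples in different cubes of side $2^{-j}$ are independent under both mixtures. Suppose that $Q\in\Qcal_j$ contains $q$ records, and list their $qK$ inner samples, with their locations, as $(z_l,\eta_l)$. Relative to their law under $\mu^\circ$, their density under $\PP_b$ is
\[ p_b=\int\prod_{l=1}^{qK}(1+yu_l)\,\pi_b(dy),\qquad u_l=\frac{\delta\varphi_Q(z_l)\eta_l}{1+\mu^\circ(z_l)\eta_l}. \]
We have $|u_l|\leq2\delta$, and under $\mu^\circ$ the $u_l$ are independent and centred. Since the first $L$ moments of $\pi_0$ and $\pi_1$ agree,
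\begin{align}\label{eq:dens}
p_0-p_1=\sum_{A\subseteq[qK],\ |A|>L}d_{|A|}\prod_{l\in A}u_l,\qquad|d_{|A|}|\leq1.
\end{align}

\emph{Step 4: case (i).} Put $w=4Kq\delta^2$. The products in \eqref{eq:dens} are orthogonal under $\mu^\circ$, so $\EE^\circ(p_0-p_1)^2\leq\sum_{l>L}w^l/l!$. This is at most $w^{2L'}$ if $w\leq1$. As the $L^1$ distance never exceeds two, $\EE^\circ|p_0-p_1|\leq2w^{L'}$ for every $q$.

Take $n=\lceil\delta^{\vartheta-2-m/s}\rceil$, so that $1\leq n/M\leq C\delta^{\vartheta-2}$ for large $j$. Among $n$ records, $q$ is binomial with mean $n/M$, and hence $\EE q^{L'}\leq C(n/M)^{L'}$. Now $\mathsf H_n^2$ is at most the $L^1$ distance between the laws of all $n$ records, and the $L^1$ distance is subadditive over independent components. Consequently,
\[ \mathsf H_n^2\leq CM\delta^{\vartheta L'}\leq C\delta^{\vartheta L'-m/s}. \]
By the choice of $L'$ and \eqref{eq:choice}, the right side of \eqref{eq:hell} is $O(\delta^{\nu'})$ for some $\nu'>\nu$. This contradicts \eqref{eq:gap} as $j\to\infty$.

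\emph{Step 5: case (ii).} Here we must take the stopping rule into account. By \eqref{eq:dens} with $L=K$, we have $p_0=p_1$ when $q\leq1$. For every $q$, we have $p_b\geq2^{-qK}$ and $|p_0-p_1|\leq2^{qK}(2\delta)^{K+1}$, so that
\[ |\log(p_0/p_1)|\leq4^{qK}(2\delta)^{K+1}. \]
Suppose that a new record falls in a cube holding $q$ earlier ones. Its conditional log-likelihood ratio is the increment of $\log(p_0/p_1)$. This is zero if $q=0$, and at most $C4^{qK}\delta^{K+1}$ in absolute value otherwise.

If two densities satisfy $|\log(v/v')|\leq a$, then their Kullback--Leibler divergence is at most $\int(v-v')\log(v/v')\leq2a^2$. The conditional divergence of the new record is therefore at most $C\delta^{2K+2}(\Theta^q-1)$, where $\Theta=16^K$.

Take $n=M$, and let $q_{Q,i}$ be the number of the first $i-1$ records that lie in $Q$. The squared Hellinger distance is at most the divergence, and $\{N\geq i\}$ is determined before record $i$ is read. The chain rule thus gives
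\[ \mathsf H_M^2\leq C\delta^{2K+2}\sum_{i=1}^M\EE_0[Z_i;\,N\geq i],\qquad Z_i=\frac1M\sum_{Q\in\Qcal_j}\big(\Theta^{q_{Q,i}}-1\big). \]
For $i\leq M$, the binomial generating function shows that the first two moments of $\Theta^{q_{Q,i}}-1$ are at most $Ci/M$. Different summands of $Z_i$ have nonpositive covariance, because the conditional law of one count decreases stochastically in the other. Hence $\EE Z_i\leq Ci/M$ and $\operatorname{Var}Z_i\leq Ci/M^2$. With $a_i=i\,\PP_0(N\geq i)$, we get
\[ \EE_0[Z_i;\,N\geq i]\leq\EE Z_i\,\PP_0(N\geq i)+\sqrt{\operatorname{Var}Z_i\;\PP_0(N\geq i)}\leq\frac CM\big(a_i+\sqrt{a_i}\big). \]
By \eqref{eq:tail}, it follows that $\mathsf H_M^2\leq C\delta^{2K+2}(n_0^2/M+\sqrt\epsilon)$.

Finally, $m\geq2(K+1)s$ implies $M^{-1/2}\leq C\delta^{K+1}$. Combine \eqref{eq:gap} and \eqref{eq:hell}, divide by $\delta^{K+1}$ and let $j\to\infty$. The result is $c_1\leq C\sqrt V\epsilon^{1/4}$, which is false for small $\epsilon$.\qed

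\end{document}
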